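\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\m}{\mathcal{M}}
\newcommand{\ts}{\mathcal{T}}
\newcommand{\imp}{\rightarrow}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\APAL}{\mathit{APAL}}
\newcommand{\FIN}{\mathit{FIN}}
\newcommand{\Near}{\mathit{Near}}

\begin{document}
\title{On the necessity of necessity forms in $\APAL$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinitary rule of arbitrary public announcement logic $\APAL$ introduces the quantifier inside contexts called necessity forms. We ask whether the contexts that put the quantifier under an announcement can be traded for axioms. For infinitely many atoms and a finite set of at least two agents, we prove that the system without these contexts is incomplete, and stays so when any $\Sigma^1_1$ set of valid axioms is added. Its set of theorems is nevertheless $\Pi^1_1$-complete.
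\end{abstract}

\section{Introduction}

In \cite{simple} Balbiani and van Ditmarsch give a short completeness proof for the logic $\APAL$ of \cite{knowable}, in which $\Box\phi$ says that $\phi$ holds after every epistemic announcement. Their Truth Lemma has seven cases for formulas $[\psi]\chi$. Six are settled by a reduction axiom. The seventh, $[\psi]\Box\chi$, is settled by applying the infinitary rule for $\Box$ underneath the announcement. The rule permits this because it is stated for all necessity forms \cite{goldblatt}, here contexts built from implications, knowledge operators and announcements. One would like to settle the seventh case by axioms as well, playing the role of a Barcan formula, and to keep the rule in its plain shape: from $\chi\imp[\psi]\phi$ for all epistemic $\psi$, infer $\chi\imp\Box\phi$. To our knowledge it has not been asked whether this can be done.

We show that it cannot be done effectively, given infinitely many atoms and a finite set of at least two agents. Let $\APAL^s$ be the system in which the infinitary rule may not be applied under an announcement. No $\Sigma^1_1$ set of valid axioms makes $\APAL^s$ complete (Proposition~\ref{main}). This excludes all recursive, arithmetical and hyperarithmetical sets. It cannot be extended to $\Pi^1_1$ sets, since the set of all validities is one. The reason for the failure is not that $\APAL^s$ is computationally too simple, for it is $\Pi^1_1$-complete (Proposition~\ref{complex}).

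A finitary rule for $\Box$, using a fresh atom, was proposed in \cite{knowable} and shown unsound by Kuijer \cite{kuijer}. Multi-agent $\APAL$ is undecidable \cite{french,agotnes}. Galimullin and Kuijer \cite{gk} proved that satisfiability is $\Sigma^1_1$-hard once common knowledge is added, and they record finitary axiomatizability without common knowledge as open. Proposition~\ref{main} rules out a recursive finitary axiomatization as a by-product. It concerns, however, systems that still have an infinitary rule, and by Proposition~\ref{complex} no comparison of complexities can separate these from $\APAL$.

Our method is to find a class of models, the mirror models, on which the restricted infinitary rule can be replaced by a rule with a single premise, but on which recurring tilings can still be encoded. Several ingredients are borrowed. Mirror images that only a distant irregularity tells apart occur in Kooi's expressivity argument, reported in \cite[Section~3.3]{survey}. The representation of grid points by equivalence classes, and the use of $\Box$ to make grid steps commute, follow \cite{french,agotnes,gk}. Wang and Cao \cite{wang} use non-standard semantics to show that subsystems of public announcement logic are incomplete. We also use the standard game for monadic second-order logic \cite[Chapter~7]{libkin}.

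\section{Syntax}

Throughout, the set $Atm$ of atoms is countably infinite, and the set $Agt$ of agents is finite and contains two distinct agents $a$ and $b$. The letter $c$ ranges over $Agt$.

\begin{definition}[Language]
Formulas are given by
\[ \phi::=p\mid\bot\mid\neg\phi\mid(\phi\vee\phi)\mid K_c\phi\mid[\phi]\phi\mid\Box\phi. \]
The duals of $K_c$, $[\phi]$ and $\Box$ are $\hat K_c$, $\langle\phi\rangle$ and $\Diamond$, and $\oplus$ is exclusive disjunction. A formula with no announcements and no $\Box$ is \emph{epistemic}.
\end{definition}

\begin{definition}[Static necessity form]
Necessity forms are given by
\[ \xi(\sharp)::=\sharp\mid\phi\imp\xi(\sharp)\mid K_c\xi(\sharp)\mid[\phi]\xi(\sharp). \]
A necessity form is \emph{static} if it is built without the last clause. The antecedents $\phi$ in a static form are arbitrary formulas.
\end{definition}

\section{Semantics}

A model $\m=(W,R,V)$ has a nonempty set $W$ of worlds, an equivalence relation $R_c$ for each agent, and a set $V(p)\subseteq W$ for each atom. We write $R_c(x)$ for the class of $x$, $\m|X$ for the submodel on $X$, and $\m^\phi$ for the submodel on the truth set of $\phi$. Atoms, connectives and $K_c$ have their usual meaning, and
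\[ \begin{array}{lcl}
\m,x\models[\phi]\psi&\text{iff}&\m,x\models\phi\text{ implies }\m^\phi,x\models\psi,\\
\m,x\models\Box\psi&\text{iff}&\m,x\models[\phi]\psi\text{ for every epistemic }\phi.
\end{array} \]
We need two familiar facts. Every $\Box$-free formula is equivalent to an epistemic one \cite{plaza}. Truth at a world depends only on the connected component of that world.

\section{Axiomatization}

The axioms of \cite{simple} are the tautologies, the $S5$ axioms for each $K_c$, distribution of $[\phi]$ and of $\Box$ over implication, $\Box\phi\imp[\psi]\phi$ for epistemic $\psi$, and the reduction axioms
\[ \begin{array}{ll}
{[\phi]}p\leftrightarrow(\phi\imp p),&[\phi]\bot\leftrightarrow\neg\phi,\\
{[\phi]}\neg\psi\leftrightarrow(\phi\imp\neg[\phi]\psi),&[\phi](\psi\vee\chi)\leftrightarrow[\phi]\psi\vee[\phi]\chi,\\
{[\phi]}K_c\psi\leftrightarrow(\phi\imp K_c[\phi]\psi),\quad&[\phi][\psi]\chi\leftrightarrow[\langle\phi\rangle\psi]\chi.
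\end{array} \]
The rules are modus ponens $(R0)$, necessitation $(R1)$--$(R3)$ for $K_c$, $[\psi]$ and $\Box$, and
\begin{description}
\item[$(R4)$] from $\xi([\psi]\phi)$ for all epistemic $\psi$, infer $\xi(\Box\phi)$.
\end{description}
The resulting set $\APAL$ of theorems is exactly the set of valid formulas \cite{knowable,simple}.

\begin{definition}[Static system]
For a set $\Gamma$ of formulas, $\APAL^s(\Gamma)$ is the closure of the axioms together with $\Gamma$ under $(R0)$--$(R3)$ and under $(R4)$ for static $\xi$. We put $\APAL^s=\APAL^s(\emptyset)$.
\end{definition}

Both $\APAL$ and $\APAL^s$ are $\Pi^1_1$, since each is the intersection of all sets with an arithmetical closure property. The next lemma locates our question. Its argument is essentially in \cite{knowable}.

\begin{lemma}
Confining $(R4)$ to the forms $\chi\imp\sharp$ and $\chi\imp[\theta]\sharp$ does not change $\APAL$.
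\end{lemma}
\begin{proof}
The last three reduction axioms push announcements inwards and merge them. So every form is provably equivalent, whatever is put for $\sharp$, to $\xi(\sharp)$ or $\xi([\theta]\sharp)$ with $\xi$ static. Consecutive antecedents can be merged, and in $S5$ the formulas $\chi\imp K_c\phi$ and $\hat K_c\chi\imp\phi$ are interderivable.
\end{proof}

Thus all that is at stake is the single announcement $[\theta]$.

\section{Mirror models}

\begin{definition}[Mirror frame]
A \emph{mirror frame} consists of a countable nonempty set $W$, equivalence relations $R_c$ that are the identity for $c\neq a,b$, and an involution $x\mapsto\bar x$ of $W$. A world $x$ is \emph{single} if $\bar x=x$. Otherwise it is \emph{double}, and $\{x,\bar x\}$ is a \emph{pair}. We require:
\begin{description}
\item[$(F1)$] if $x$ and $y$ are double and $xR_cy$, then $\bar xR_c\bar y$;
\item[$(F2)$] every $R_c$-class contains at most two double worlds;
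\item[$(F3)$] if $x$ is double and $xR_c\bar x$, then $R_c(x)=\{x,\bar x\}$.
\end{description}
The \emph{level} of $x$, and of its pair, is the least length of an $(R_a\cup R_b)$-path from $x$ or $\bar x$ to a single world. It is $\infty$ if there is no such path. A set \emph{splits} a pair if it contains exactly one of its members. It is \emph{symmetric} if it splits no pair, \emph{$k$-admissible} if it splits no pair of level greater than $k$, and \emph{admissible} if it is $k$-admissible for some $k\in\mathbb N$.
\end{definition}

By $(F1)$, the levels of related worlds differ by at most one. When a frame is restricted to a nonempty set $X$, the worlds $x\in X$ with $\bar x\notin X$ become single. The result is a mirror frame, and its symmetric sets are the traces on $X$ of the symmetric subsets of $W$. Levels are computed afresh in the restriction, and they may go up as well as down.

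\begin{definition}[Mirror model]
For any valuation on a mirror frame, the relation $\Vdash$ is defined like $\models$, except that
\[ \m,x\Vdash\Box\phi\quad\text{iff}\quad\m|Y,x\Vdash\phi\text{ for every admissible }Y\text{ containing }x. \]
A \emph{mirror model} is a mirror frame with a valuation in which every $V(p)$ is symmetric. A formula is \emph{mirror valid} if it holds, in the sense of $\Vdash$, at all worlds of all mirror models.
\end{definition}

Admissibility depends on the frame alone. Hence, under $\Vdash$, a formula is unaffected by the values of atoms that do not occur in it.

\begin{lemma}\label{definable}
\begin{enumerate}
\item In a mirror model, the truth set of an epistemic formula of modal depth at most $k$ is $k$-admissible.
\item There is a computable sequence of epistemic formulas $\beta_k$ such that every $k$-admissible subset of a mirror frame is the truth set of $\beta_k$ under some symmetric valuation.
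\end{enumerate}
\end{lemma}
\begin{proof}
1. Use induction on the formula. If $x$ has level greater than $k\geq1$, then all worlds in $R_c(x)\cup R_c(\bar x)$ are double and have level greater than $k-1$. By $(F1)$ the involution exchanges these two classes, which gives the step for $K_c$.

2. Put $\beta_0=p$ and
\[ \beta_{k+1}=p\oplus(p_a\wedge\hat K_a\beta_k^a)\oplus(p_b\wedge\hat K_b\beta_k^b), \]
where $\beta_k^a$ and $\beta_k^b$ are copies of $\beta_k$ in disjoint sets of atoms other than $p,p_a,p_b$. The case $k=0$ is clear. Let $Y$ be $(k+1)$-admissible, and let $c\in\{a,b\}$. By $(F1)$, the $R_c$-classes that contain a double world fall into disjoint couples $\{R_c(x),R_c(\bar x)\}$. For each couple whose union contains a world of level at most $k$, choose one such world. The chosen worlds form a $k$-admissible set, which by induction we make the truth set of $\beta_k^c$.

A pair split by $Y$ has level at most $k+1$. So, for some $c\in\{a,b\}$, one of its members is $R_c$-related to a world of lower level. Assign one such $c$ to the pair. By $(F3)$ its members lie in different $R_c$-classes, so $\hat K_c\beta_k^c$ splits it. Let $V(p_c)$ be the union of the pairs assigned $c$. The truth set of the sum of the last two terms of $\beta_{k+1}$ now splits exactly the same pairs as $Y$. Its symmetric difference with $Y$ therefore splits no pair, and we take this set as $V(p)$.
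\end{proof}

\begin{lemma}\label{real}
A formula that holds at a world of a mirror model is satisfiable. Hence every valid formula is mirror valid.
\end{lemma}
\begin{proof}
Let $\m,w\Vdash\phi$. Enlarge the language with an atom naming each symmetric subset of $W$. By Lemma~\ref{definable}, in every restriction of $\m$ the epistemically definable sets are now exactly the admissible ones. So $\Vdash$ is the ordinary semantics of the enlarged language.

As $W$ is countable, we can build in $\omega$ steps a countable set $Q\supseteq Atm$ of atoms with the following property. Whenever $\theta,\chi$ are formulas over $Q$ and $\m,x\Vdash\langle\theta\rangle\Diamond\chi$, there is an epistemic $\psi$ over $Q$ with $\m,x\Vdash\langle\theta\rangle\langle\psi\rangle\chi$. Then, for all $\theta,\chi$ over $Q$, the truth set of $\chi$ in $\m^\theta$ is unchanged if $\Box$ ranges only over epistemic formulas over $Q$. This follows by induction on $\chi$, simultaneously for all $\theta$, using $(\m^\theta)^\psi=\m^{\langle\theta\rangle\psi}$ and, for $\Box$, the choice of $Q$. Take $\theta=\top$, discard the atoms outside $Q$, and rename $Q$ bijectively onto $Atm$, keeping the atoms of $\phi$ fixed. This gives an ordinary model of $\phi$.
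\end{proof}

The next lemma is the central one. Given an atom $q$, a \emph{$q$-valuation} is a valuation in which $V(q)$ is admissible and all other $V(p)$ are symmetric.

\begin{lemma}[Shortening Lemma]\label{shorten}
From $\phi$ and $q$ one can compute a number $k=k(\phi,q)$ with the following property. If $\phi$ holds somewhere in a mirror frame under a $q$-valuation, then it holds somewhere in a mirror frame under a $q$-valuation in which $V(q)$ is $k$-admissible.
\end{lemma}
\begin{proof}
\textbf{Translation.} Regard a frame with a valuation as a relational structure. It has three kinds of \emph{edges}, given by $R_a$, $R_b$ and the involution, and unary predicates for $q$ and the atoms of $\phi$. Extend monadic second-order logic (MSO) by an atomic formula $\Near(X,A,B)$ in three set variables. It says that, for some $n$, every world of $A$ is joined to a world of $B$ by a path inside $X$ with at most $n$ edges. A set $Y\subseteq X$ is admissible in the restriction to $X$ iff $\Near(X,A,B)$ holds for
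\[ A=\{x\in Y:\bar x\in X\setminus Y\},\qquad B=\{x\in X:\bar x=x\text{ or }\bar x\notin X\}. \]
So the clauses for $\Vdash$, with a set variable for the current domain, effectively turn ``$\phi$ holds somewhere'' into a sentence of the extended logic. Let $s$ be its quantifier rank.

Let $s_0$ bound the ranks of ordinary MSO formulas expressing ``$x$ is joined to $y$ inside $X$'' and ``$x$ is joined to a member of $B$ inside $X$''. By the \emph{type} of a structure with four distinguished worlds we mean its ordinary MSO theory of rank $s+1+s_0$. Compute an upper bound $N$ on the number of types, and put $k=2N+3$.

\textbf{Surgery.} Suppose that $\phi$ holds somewhere in $\m$, where $V(q)$ is $\ell$-admissible. Call two distinct pairs \emph{$c$-neighbours} if a member of one is $R_c$-related to a member of the other. By $(F1)$ and $(F2)$, a pair has at most one $a$-neighbour and at most one $b$-neighbour. For each pair of finite level $i\geq2$ choose as its \emph{parent} a neighbour of level $i-1$. A pair that has a parent is itself the parent of at most one pair. Hence the pairs with levels from $2$ to $\ell$ are partitioned into \emph{ladders} $P_2,\ldots,P_n$, where $n\leq\ell$, the pair $P_i$ has level $i$, and $P_i$ is the parent of $P_{i+1}$.

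Write $P_i=\{x_i,\bar x_i\}$, with $x_i$ related to $x_{i+1}$. No world of a ladder is related to a single world. So $\{x_i,x_{i+1}\}$ and $\{\bar x_i,\bar x_{i+1}\}$ are entire equivalence classes, of $a$ and of $b$ alternately. Edges can therefore leave the ladder only at its four \emph{ends} $x_2,\bar x_2,x_n,\bar x_n$, which we take as its distinguished worlds.

If $n>2N+3$, there are $i<j$ of equal parity in $\{3,\ldots,n-1\}$ such that $P_2,\ldots,P_i$ and $P_2,\ldots,P_j$, each with its own four ends, have the same type. Delete $P_{i+1},\ldots,P_j$. Link $x_i$ to $x_{j+1}$ and $\bar x_i$ to $\bar x_{j+1}$, by the agent that linked $P_j$ to $P_{j+1}$. The type of the ladder is unchanged: in the MSO game, Duplicator follows her strategy on the two initial segments and copies moves on the rest. Repeat this in every ladder until $n\leq2N+3$, and call the result $\m'$. By the parity condition, $\m'$ is based on a mirror frame. The atoms other than $q$ still have symmetric values. A pair split by $V(q)$ has level $1$ or lies in a ladder, so $V(q)$ is $k$-admissible in $\m'$.

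\textbf{Equivalence.} We show that $\m$ and $\m'$ agree on sentences of rank $s$ of the extended logic. Let $C$ consist of the worlds outside the ladders together with all ends. The two structures coincide on $C$, and each edge lies within $C$ or within one ladder. Duplicator copies moves outside the ladders, and in each ladder she follows a winning strategy for $s+1+s_0$ rounds. As the ends are distinguished, she copies moves on all of $C$. After $s$ rounds, the ordinary atomic formulas agree.

It remains to treat $\Near$. Suppose that $\Near(X,A,B)$ holds, with bound $n$, for sets played in one of the two structures. Let $X',A',B'$ be the corresponding sets in the other, and let $z'\in A'$. Play $z'$ in one further round, and let $z\in A$ be the answer. Take a path inside $X$ from $z$ to $B$ with at most $n$ edges, and cut it at each visit to $C$. Each section is either a path within $C$, or a path in one ladder from $z$ or an end to an end or a member of $B$. Sections of the first kind also lie inside $X'$. Since $s_0$ rounds remain, each section of the second kind has a counterpart inside $X'$ in the corresponding ladder. That ladder has at most $2\ell$ worlds, so the counterpart needs at most $2\ell$ edges. The resulting bound $(2\ell+1)(n+1)$ does not depend on $z'$, and $\Near(X',A',B')$ follows.
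\end{proof}

We can now choose one premise of a static instance of $(R4)$ to stand for all of them. Given a static $\xi$ and a formula $\phi$, let $q$ be the first atom not occurring in $\xi(\Box\phi)$, and let $k=k(\neg\xi([q]\phi),q)$. Let $\beta_{\xi,\phi}$ be $\beta_k$, written in the first atoms not occurring in $\xi([q]\phi)$. The following rule is decidable.
\begin{description}
\item[$(R5)$] For static $\xi$, from $\xi([\beta_{\xi,\phi}]\phi)$ infer $\xi(\Box\phi)$.
\end{description}

\begin{lemma}\label{rule}
The rules $(R0)$--$(R3)$ and $(R5)$ preserve mirror validity.
\end{lemma}
\begin{proof}
For $(R0)$--$(R3)$ it suffices that restrictions of mirror models are mirror models. For $(R5)$, suppose that $\xi(\Box\phi)$ fails at a world $w$ of a mirror model $\m$. Since $\xi$ is static, there is a world $x$ at which $\Box\phi$ fails in $\m$ itself, and such that $\xi(\chi)$ fails at $w$ whenever $\chi$ fails at $x$. Take an admissible $Y$ containing $x$ with $\m|Y,x\nVdash\phi$, and put $V(q)=Y$. Then $\xi([q]\phi)$ fails at $w$.

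By Lemma~\ref{shorten}, this formula also fails somewhere under a $q$-valuation with $V(q)$ $k$-admissible. By Lemma~\ref{definable}, we can give the atoms of $\beta_{\xi,\phi}$ symmetric values so that its truth set is $V(q)$. Then $[\beta_{\xi,\phi}]\phi$ and $[q]\phi$ have the same truth set. Since $\xi$ is static, $\xi([\beta_{\xi,\phi}]\phi)$ fails somewhere. It does not contain $q$, so resetting $V(q)=\emptyset$ gives a mirror model in which it fails.
\end{proof}

We do not claim that $(R5)$ preserves ordinary validity.

\section{Grids}

A \emph{tile system} $\ts=(T,C_1,C_2,t_0)$ consists of a finite set $T$, relations $C_1,C_2\subseteq T^2$ and a tile $t_0\in T$. With $e_i$ the $i$th unit vector, a \emph{tiling} is a map $\tau:\mathbb N^2\to T$ such that $(\tau(n),\tau(n+e_i))\in C_i$ for all $n$ and $i=1,2$. The tiling is \emph{recurrent} if $\tau(0,j)=t_0$ for infinitely many $j$, and $\ts$ is \emph{recurrent} if it has such a tiling. By a theorem of Harel \cite{harel}, the set of recurrent tile systems is $\Sigma^1_1$-complete.

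We describe grids of dimension $d\in\{2,3\}$. Dimension $3$ is needed only in Section~\ref{sec.complexity}. Let $U=\{0,\pm e_1,\ldots,\pm e_d\}$. We use atoms $h,o,r,m,\rho_1,\rho_2$, an atom $t$ for each tile, and an atom $g_z$ for each \emph{colour} $z\in\Z_5^d$. An $R_b$-class is called a \emph{cell}, and a world satisfying $h$ a \emph{handle}. For atoms $p$ and for $u\in U$, put
\[ \dot p=\hat K_bp,\qquad S\phi=K_b(\neg h\imp K_a\phi),\qquad
E_u\phi=\bigvee_z\bigl(\dot g_z\wedge\hat S(\dot g_{z+u}\wedge\phi)\bigr), \]
where $\hat S$ is the dual of $S$. For any other $n\in\Z^d$, fix a shortest way of writing $n$ as a sum of members of $U$, and let $E_n$ be the corresponding composition.

\begin{definition}[Grid formula]
Let $\lambda$ be the conjunction of the following, for all colours $z$, tiles $t$, agents $c\neq a,b$, all $i\in\{1,2\}$, and all $l\in\{1,\ldots,d\}\setminus\{i\}$.
\begin{description}
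\item[$(G1)$] Exactly one of the $\dot g_z$ holds, and $\dot h\wedge\dot r\wedge(r\imp\neg h\wedge\neg o)\wedge SS\neg h$.
\item[$(G2)$] $\dot g_z\imp\bigl(\bigwedge_{u\in U}\hat S\dot g_{z+u}\bigr)\wedge\bigl(S\bigvee_{u\in U}\dot g_{z+u}\bigr)\wedge\bigl(r\imp K_a(\dot g_{z-e_1}\vee\dot g_z\vee\dot g_{z+e_1})\bigr)$.
\item[$(G3)$] $h\imp\Box(\hat S\dot g_z\imp\hat K_a\dot g_z)$.
\item[$(G4)$] $\dot g_z\imp\Box\bigl(\bigl(\bigwedge_{u,v\in U}\hat S\hat S\dot g_{z+u+v}\bigr)\imp SS\dot h\bigr)$.
\item[$(G5)$] $K_c\neg(h\wedge r)\wedge\Box(\dot h\wedge\dot r\imp K_c(\dot h\wedge\dot r))$.
\item[$(G6)$] $(\dot o\imp\neg\dot\rho_i\wedge E_{e_i}\dot\rho_i)\wedge(\dot\rho_i\imp E_{e_i}\dot\rho_i)\wedge(\dot\rho_i\leftrightarrow E_{e_l}\dot\rho_i)$.
\item[$(G7)$] At most one of the $\dot t$ holds, and one does if $\dot o$ holds. Moreover $\dot t\imp E_{e_i}\bigvee_{(t,t')\in C_i}\dot t'$, and, if $d=3$, $\dot t\leftrightarrow E_{e_3}\dot t$.
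\item[$(G8)$] $\dot m\imp\dot\rho_1\wedge E_{e_2-e_1}(\dot m\vee(\neg\dot\rho_1\wedge\dot t_0))$.
\end{description}
We put $\gamma_d(\ts)=K_ah\wedge\dot o\wedge\Box(\dot r\imp K_a(\dot o\imp\dot r))\wedge K_aK_b\lambda$.
\end{definition}

Suppose that $\m,w\models\gamma_d(\ts)$. The class $R_a(w)$ is the \emph{hub}. A \emph{cell formula} is a Boolean combination of epistemic formulas of the form $K_b\psi$, and $x\approx y$ means that $x$ and $y$ satisfy the same cell formulas. A world is \emph{good} if it satisfies every cell formula that is true throughout the hub. Goodness is invariant under $\approx$. Each conjunct of $\lambda$ is equivalent to a set of epistemic formulas, so $\lambda$ holds at every good world. In particular, a good world satisfies $\dot g_z$ for just one $z$, its colour.

\begin{lemma}[Grid Lemma]\label{grid}
If $\m,w\models\gamma_d(\ts)$, there is an action $(x,n)\mapsto x+n$ of $\Z^d$ on the good worlds modulo $\approx$ such that the following hold for all good $x$.
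\begin{enumerate}
\item For cell formulas $\phi$, $x\models E_n\phi$ iff $x+n\models\phi$.
\item If $xR_cy$ and $c\neq a$, then $y\approx x$. If $xR_ay$ and $x$ is not a handle, then $y\approx x+u$, where $u\in U$ is the difference of their colours.
\item If $x\models\dot o$, then $x\approx w$. For every $n$, some $y$ in the hub satisfies $y\approx w+n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x\leadsto y$ if $xR_bx'R_ay$ for some $x'$ that is not a handle. This is the relation of $S$. Note that $x\leadsto y$ implies $x\leadsto^2y$, by way of $x'$.

\textbf{Claim A.} \emph{If $x$ is good and has colour $z$, $x\leadsto y$, and $y\models\dot g_{z'}$ with $z'\neq z$, then $y$ is good.}
Let $\phi$ be a cell formula true throughout the hub. It suffices to show that the cell formula $\dot g_z\imp S(\dot g_{z'}\imp\phi)$ is true throughout the hub. Suppose that it fails at a hub world $x_0$, with $x_0\leadsto y_0$ as witness. Announce $\neg(\dot g_{z'}\wedge\phi)$. The cells of $x_0$ and $y_0$ survive entirely, whereas all hub worlds of colour $z'$ disappear. This contradicts $(G3)$ at $x_0$.

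Consequently a good world of colour $z$ has, for every $u\in U$, a good $\leadsto$-successor of colour $z+u$. For $u\neq0$ use $(G2)$, and for $u=0$ take an $r$-world of the same cell.

\textbf{Claim B.} \emph{If $x$ is good, $x\leadsto^2y$, $x\leadsto^2y'$, and $y,y'$ both satisfy $\dot g_{z'}$, then $y\approx y'$.}
We may take $x$ to be an $r$-world, of colour $z$ say. Suppose that a cell formula $\phi$ holds at $y$ and fails at $y'$. Announce $\neg(h\wedge\dot g_{z'}\wedge\neg\phi)$. Only handles disappear, so by $SS\neg h$ all paths witnessing $\leadsto^2$ from $x$ survive. The cell of $y$ survives entirely, and so do all good cells of colour other than $z'$. Hence every $\hat S\hat S\dot g_{z+u+v}$ still holds at $x$. But the cell of $y'$ has no handle left, which contradicts $(G4)$.

By $(G2)$ and Claim B, every successor of a good world $x$ of colour $z$ is $\approx$-equivalent to a good successor, of colour $z+u$ for some $u\in U$. Its $\approx$-class is determined by $u$, and we call it $x+u$. A cell formula $\phi$ holds there iff $x\models E_u\phi$. As $E_u\phi$ is a cell formula, $x+u$ depends only on the class of $x$. Claim B gives $(x+u)+v=(x+v)+u$ and $(x+u)-u=x+0$, and $x+0$ is the class of $x$. This yields the action, item 1, and item 2 for the agents $a$ and $b$.

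Let $xR_cy$ with $c\neq a,b$, and let $\phi$ be a cell formula true at $x$. By $(G5)$ some $p\in\{h,r\}$ is false at $y$. Announce $p\imp\phi$. The cell of $x$ and the world $y$ survive. By $(G5)$ a $p$-world survives in the cell of $y$, so $y\models\phi$. This completes item 2.

For item 3, let $\phi$ be a cell formula true at $w$, and announce $r\imp\phi$. The cell of $w$, the hub, and the $o$-worlds in the cells of hub worlds survive. By the third conjunct of $\gamma_d(\ts)$, every hub world satisfying $\dot o$ keeps an $r$-world in its cell, and so satisfies $\phi$. Thus $\dot o\imp\phi$ holds at all good worlds, which gives the first assertion. Finally, $w+n$ is good and satisfies the cell formula $E_{-n}\dot o$, so some hub world $y$ satisfies it too. Then $y-n\approx w$, whence $y\approx w+n$.
\end{proof}

\begin{lemma}\label{recurrent}
Let $\m,w\models\gamma_d(\ts)$. If $w+n\models\dot m$ for vectors $n$ with arbitrarily large second coordinate $n_2$, then $\ts$ is recurrent.
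\end{lemma}
\begin{proof}
By $(G6)$, $w+n\models\dot\rho_i$ iff $n_i>0$. By $(G7)$, the tiles at $w+n$ for $n_1,n_2\geq0$ depend only on $(n_1,n_2)$ and form a tiling $\tau$. Let $w+n\models\dot m$ with $n_2\geq0$. By $(G8)$ we have $n_1>0$, and $n_1$ applications of $(G8)$ give $\tau(0,n_1+n_2)=t_0$.
\end{proof}

\begin{definition}[Grid model]
Let $\tau$ be a recurrent tiling, and put $D_2=\Z^2$ and $D_3=\Z^2\times\Z_{10}$. The model $\m_d(\tau)$ has the worlds $(n,u)\in D_d\times U$ and one further world $*$.
\begin{itemize}
\item The cells are the sets $\{n\}\times U$, with $*$ added to cell $0$.
\item The $R_a$-classes are $D_d\times\{0\}$, $\{*\}$, and the sets $\{(n,u),(n+u,-u)\}$ for $u\neq0$. The remaining agents have the identity relation.
\item The world $*$ satisfies $o$, and the worlds $(n,\pm e_1)$ satisfy $r$.
\item The world $(n,0)$ satisfies $h$ and $g_{n\bmod5}$. It satisfies $\rho_i$ if $n_i>0$, the tile $\tau(n_1,n_2)$ if $n_1,n_2\geq0$, and $m$ if $n_1>0$, $n_1+n_2\geq0$ and $\tau(0,n_1+n_2)=t_0$.
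\end{itemize}
Atoms are false in all other cases.
\end{definition}

Since $\tau$ is recurrent, every ray $n,n+e_1,n+2e_1,\ldots$ contains a cell whose handle satisfies $m$.

\begin{lemma}\label{intended}
The formula $\gamma_d(\ts)$ holds at $(0,0)$ in $\m_d(\tau)$, whichever restrictions $\Box$ ranges over.
\end{lemma}
\begin{proof}
The epistemic conjuncts hold by inspection. For the others, consider any restriction. A surviving $g_z$-world is a handle, and all handles are $R_a$-related, which gives $(G3)$. Distinct cells of the form $n+u+v$, with $u,v\in U$, have distinct colours. So the antecedent under $\Box$ in $(G4)$, at a world of cell $n$, implies that all their handles survive, and $SS\dot h$ follows. Condition $(G5)$ is trivial. The third conjunct of $\gamma_d(\ts)$ holds because no handle other than $(0,0)$ can satisfy $\dot o$.
\end{proof}

\section{Incompleteness}

It remains to force an occurrence of $m$ in every row. We do so with a test that takes place after an announcement. Let $f$ be a new atom, let $\delta=\Diamond(K_bf\wedge\hat K_a\neg K_bf)$, and put
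\[ \sigma_\ts=\gamma_2(\ts)\wedge K_a\Bigl(\neg\dot\rho_1\wedge E_{e_1}\dot\rho_1\imp\hat K_b\bigl(\langle r\vee m\rangle\delta\wedge\langle r\rangle\neg\delta\bigr)\Bigr). \]

\begin{lemma}\label{sigma}
For every tile system $\ts$, the following are equivalent:
\begin{enumerate}
\item $\ts$ is recurrent;
\item $\sigma_\ts$ holds at a world of a mirror model;
\item $\sigma_\ts$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1\Rightarrow2)$ Take $\m_2(\tau)$ for a recurrent tiling $\tau$. Let the involution send $((i,j),u)$ to $((1-i,j),-u)$ when $u=\pm e_1$, and fix all other worlds. The double worlds are then the $r$-worlds. In each row they form a path of alternating $a$-links and $b$-links, which the involution reflects. So $(F1)$ and $(F2)$ hold. The only pairs whose members are related are the pairs $\{x_j,\bar x_j\}$ with $x_j=((0,j),e_1)$. These are entire $R_a$-classes, so $(F3)$ holds. Make $f$ true exactly on these pairs. We obtain a mirror model $\m$, and $\gamma_2(\ts)$ holds at $(0,0)$ by Lemma~\ref{intended}.

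The formula $\neg\dot\rho_1\wedge E_{e_1}\dot\rho_1$ holds just in the cells $(0,j)$. We check the test at $x_j$. In $\m^r$ there are no single worlds, so every admissible set is symmetric. In the restriction to such a set the involution is an automorphism, so $x_j$ and $\bar x_j$ agree on $K_bf$. Hence $\delta$ fails at $x_j$ in $\m^r$.

In $\m^{r\vee m}$, row $j$ keeps a handle, which is single. So all pairs of row $j$ have finite level, and the set of all worlds except $((0,j),-e_1)$ is admissible. In the restriction to this set, $x_j$ is alone in its cell and satisfies $K_bf$. The cell of $\bar x_j$ still contains $((1,j),e_1)$, where $f$ is false. Hence $\delta$ holds at $x_j$ in $\m^{r\vee m}$.

$(2\Rightarrow3)$ This is Lemma~\ref{real}.

$(3\Rightarrow1)$ Let $\m,w\models\sigma_\ts$ and $j\in\mathbb N$. By Lemma~\ref{grid}, some hub world is $\approx$-equivalent to $w+(0,j)$. By $(G6)$ it satisfies $\neg\dot\rho_1\wedge E_{e_1}\dot\rho_1$. So its cell contains an $r$-world $x$ at which $\delta$ is true in $\m^{r\vee m}$ and false in $\m^r$. The connected components of $x$ in these two models must differ. Hence some path in $\m$ leads from $x$ to an $m$-world, with all worlds before the last satisfying $r$. By Lemma~\ref{grid}(2) and the last conjunct of $(G2)$, each world on the path is $\approx$-equivalent to $w+(i,j)$ for some $i$. Thus $w+(i,j)\models\dot m$ for some $i$, and Lemma~\ref{recurrent} applies.
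\end{proof}

\begin{proposition}\label{main}
Let $Atm$ be countably infinite and let $Agt$ be finite with at least two members. For every $\Sigma^1_1$ set $\Gamma$ of valid formulas, some valid formula is not in $\APAL^s(\Gamma)$. It can be chosen with no nested occurrences of $\Box$ and with Boolean announcements only.
\end{proposition}
\begin{proof}
Let $\FIN(\Gamma)$ be the closure of the axioms together with $\Gamma$ under $(R0)$--$(R3)$ and $(R5)$. This set has three properties.
\begin{itemize}
\item It contains $\APAL^s(\Gamma)$, because the premise of $(R5)$ is one of the premises of the corresponding instance of $(R4)$.
\item Its members are mirror valid, by Lemmas~\ref{real} and~\ref{rule}.
\item It is $\Sigma^1_1$. Membership means that there is a finite sequence each line of which is an axiom, belongs to $\Gamma$, or follows from earlier lines by a decidable rule. The class $\Sigma^1_1$ is closed under conjunction, disjunction and number quantifiers.
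\end{itemize}
Suppose that every valid formula of the form $\neg\sigma_\ts$ is in $\APAL^s(\Gamma)$. We apply Lemma~\ref{sigma}. If $\ts$ is not recurrent, then $\neg\sigma_\ts$ is valid, so it is in $\FIN(\Gamma)$. If $\ts$ is recurrent, then $\neg\sigma_\ts$ is not mirror valid, so it is not in $\FIN(\Gamma)$. The set of non-recurrent tile systems is therefore $\Sigma^1_1$. This is impossible, as it is $\Pi^1_1$-complete.
\end{proof}

The same proof works if we also add a decidable finitary rule that preserves mirror validity. An example is replacement of equivalents, including replacement inside announcements.

\section{Complexity}\label{sec.complexity}

The proof of Proposition~\ref{main} might suggest that the static rule is finitary in disguise. To show that it is not, we give a second encoding, in which no $\Diamond$ has to be witnessed under an announcement. Let $\epsilon=\dot r\wedge E_{5e_3}\neg\dot r$. Let $\pi_\ts$ be the conjunction of $\gamma_3(\ts)$ and the following, for all colours $z$.
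\begin{description}
\item[$(H1)$] $K_a(\Diamond\epsilon\wedge[\neg o]\Box\neg\epsilon)$.
\item[$(H2)$] $\hat K_ag_z\wedge K_a\Box(\hat K_ag_z\imp K_b(h\imp\hat K_ag_z))$.
\item[$(H3)$] $\Box\bigl(\hat K_a\dot r\wedge K_a(\dot r\imp E_{e_1}\dot r)\imp\hat K_a(\dot r\wedge\dot m)\bigr)$.
\end{description}

\begin{lemma}\label{pi}
The formula $\pi_\ts$ is satisfiable iff $\ts$ is recurrent.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Take $\m_3(\tau)$ at $(0,0)$, with the ordinary semantics. Lemma~\ref{intended} gives $\gamma_3(\ts)$, and $(H2)$ holds because each cell has just one handle. In any restriction, the antecedent of $(H3)$ implies that the set of cells keeping both their handle and an $r$-world is nonempty and closed under adding $e_1$. This set contains a ray, hence a cell whose handle satisfies $m$. So $(H3)$ holds.

For $(H1)$, consider the handle of cell $n$. Every cell is the truth set of some formula $E_{n'}\dot o$. So an epistemic announcement can delete just the $r$-worlds of cell $n+5e_3$, and this makes $\epsilon$ true. Once $*$ has been removed, translation by $5e_3$ is an automorphism. An epistemic announcement then keeps an $r$-world in cell $n$ iff it keeps one in cell $n+5e_3$, so $\epsilon$ cannot become true.

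$(\Rightarrow)$ Let $\m,w\models\pi_\ts$. We proceed in three steps.

\textbf{Step 1.} \emph{Good handles agree with $w$ on all epistemic formulas $K_a\psi$.}
Suppose that $w\models K_a\psi$. Let $x$ be in the hub, let $x'$ be a handle in its cell, and let $z$ differ from the colour of $x$. Announce $g_z\imp K_a\psi$. The hub and the cell of $x$ survive. By $(H2)$, a $g_z$-world survives in $R_a(x')$, so $\m,x'\models K_a\psi$. Thus $K_b(h\imp K_a\psi)$ holds throughout the hub, and hence at all good worlds. For the converse, apply this to $K_a\neg K_a\psi$.

\textbf{Step 2.} \emph{Every hub world $x$ is $\approx$-equivalent to some $w+n$.}
Let $C$ be the set of worlds reachable from $x$ without taking an $R_a$-step from a handle. By Lemma~\ref{grid}(2), these worlds are good and lie in the orbit of $x$. By Lemma~\ref{grid}(3), it suffices to find an $o$-world in $C$. Suppose that there is none. Define a translation of epistemic formulas that fixes atoms, commutes with the connectives and with $K_c$ for $c\neq a$, and satisfies
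\[ (K_a\psi)'=\begin{cases}h\vee K_a\psi'&\text{if }\m,w\models K_a\psi,\\ \neg h\wedge K_a\psi'&\text{otherwise.}\end{cases} \]
By induction and Step 1, for all $y\in C$ we have $\m,y\models\psi$ iff $\m^{\neg o},y\models\psi'$. Let $\psi$ witness $\Diamond\epsilon$ at $x$. Then $\m^\psi$ and $(\m^{\neg o})^{\psi'}$ contain the same worlds of $C$. The formula $\epsilon$ is built with the modalities $K_b$ and $S$ only, so its evaluation at $x$ never leaves $C$. Hence $\m^{\neg o},x\models\Diamond\epsilon$, contrary to $(H1)$.

\textbf{Step 3.} \emph{$\ts$ is recurrent.}
For $j\in\mathbb N$, the cell formula $\zeta=E_{-je_2}\dot\rho_2$ holds at $w+n$ iff $n_2>j$. Announce $r\imp\zeta$. The hub and all $\zeta$-cells survive, and a hub world keeps $\dot r$ iff it satisfied $\zeta$. There is such a hub world by Lemma~\ref{grid}(3). If $x$ is one, then $x+e_1$ satisfied $\zeta$ too, so $E_{e_1}\dot r$ still holds at $x$. By $(H3)$, some hub world satisfies $\zeta\wedge\dot m$ in $\m$. By Step 2 it is $\approx$-equivalent to some $w+n$, and then $n_2>j$. Now apply Lemma~\ref{recurrent}.
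\end{proof}

\begin{lemma}\label{derivable}
If $\pi_\ts$ is unsatisfiable, then $\neg\pi_\ts\in\APAL^s$.
\end{lemma}
\begin{proof}
We adapt the canonical model of \cite{simple}. Call a set a \emph{theory} if it contains $\APAL^s$ and is closed under $(R0)$ and static $(R4)$, and \emph{consistent} if it omits $\bot$. Static forms are closed under prefixing an antecedent or a $K_c$. So if $x$ is a theory, then so are $x+\phi=\{\psi:\phi\imp\psi\in x\}$ and $K_cx=\{\psi:K_c\psi\in x\}$, and $x+\phi$ is consistent iff $\neg\phi\notin x$. Every consistent theory extends to a maximal consistent one: decide all formulas in turn and, for each instance of static $(R4)$ whose conclusion is rejected, reject one of its premises.

Take the maximal consistent theories as worlds, with $xR_cy$ iff $K_cx\subseteq y$, and with $p$ true at $x$ iff $p\in x$. The cases of the Truth Lemma of \cite{simple} that concern $\Box$-free formulas use only the axioms and the facts just stated. So a $\Box$-free formula is true at $x$ iff it belongs to $x$.

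Call a formula \emph{safe} if it is true at every world to which it belongs. Let $\theta$ and $\chi$ be epistemic. The formulas $\Box\chi$ and $[\theta]\Box\chi$ are safe, since they provably imply $[\psi]\chi$ and $[\theta][\psi]\chi$, respectively, for every epistemic $\psi$. The formula $\Diamond\chi$ is safe, since by $(R4)$ for the form $\sharp$ a world containing it contains $\langle\psi\rangle\chi$ for some epistemic $\psi$. Safety is preserved by conjunction, by $K_c$, and by prefixing an epistemic antecedent. Hence $\pi_\ts$ is safe. If $\neg\pi_\ts\notin\APAL^s$, then some world contains $\pi_\ts$, and so satisfies it.
\end{proof}

\begin{proposition}\label{complex}
Let $Atm$ be countably infinite and let $Agt$ be finite with at least two members. Then $\APAL^s$ is $\Pi^1_1$-complete.
\end{proposition}
\begin{proof}
We have noted that $\APAL^s$ is $\Pi^1_1$. By soundness and Lemmas~\ref{pi} and~\ref{derivable}, a tile system $\ts$ is non-recurrent iff $\neg\pi_\ts\in\APAL^s$.
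\end{proof}

It follows that Proposition~\ref{main} cannot be extended from axioms to arbitrary rules.

\begin{corollary}
Under the same assumptions, there is a decidable, validity preserving rule with one premise whose addition makes $\APAL^s$ complete.
\end{corollary}
\begin{proof}
As $\APAL$ is $\Pi^1_1$, from $\phi$ one can compute a tile system $\ts(\phi)$ that is non-recurrent iff $\phi$ is valid. Take the rule that infers $\phi$ from $\neg\pi_{\ts(\phi)}$, and apply Lemmas~\ref{pi} and~\ref{derivable}.
\end{proof}

\section{Conclusion}

With infinitely many atoms and a finite set of at least two agents, the case $[\psi]\Box\chi$ of the Truth Lemma differs in kind from the other six announcement cases: no $\Sigma^1_1$ set of valid axioms can take over the work that $(R4)$ does there. Mirror models show why. A deep witness for $\Diamond$ in the current model can be made shallow by shortening the ladders that it inspects. After an announcement, the lengths of these ladders may be dictated by the part of the model that the announcement has removed.

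We leave two questions open. The first is whether the results hold for infinitely many agents, which \cite{simple} allows; our formula $(G5)$ has a conjunct for each further agent. The second is whether necessity forms in which all announcements are epistemic suffice, possibly together with a recursive set of further axioms.

\end{document}
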